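# Threshold blocking of massive experiments with the optimal approximation factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold blocking divides the $n$ units of an experiment into groups of at least $k$ similar units. Higgins, Sävje and Sekhon showed that, for fixed $k$, a nearest neighbor graph is enough to find quickly a blocking whose largest within-block distance is at most four times the optimum. For $k\ge3$, no factor below two is possible in polynomial time unless $\mathbf P=\mathbf{NP}$, and the known way to reach two relies on maximum flows. We attain the factor two at the asymptotic cost of the fast method. In any metric space, given the $k^{O(1)}$ nearest neighbors of each unit, our deterministic algorithm finds a 2-approximation in $k^{O(k)}n\log n$ time and $k^{O(1)}n$ space. In bounded dimension, the dependence on $k$ is polynomial. For a fixed block size and a fixed number of covariates, the whole procedure therefore takes $O(n\log n)$ time and $O(n)$ space. The algorithm solves a linear system only approximately, and it pays for the error with surplus obtained by merging and dissolving blocks.

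## 1. Introduction

An investigator who randomizes treatment within groups of similar units protects the experiment against chance imbalances. The protection depends on how similar the grouped units are. In a sample of millions, the groups must also be formed without comparing every pair of units.

Higgins, Sävje and Sekhon [1] formalized this task as *bottleneck threshold blocking*: partition the sample into blocks of at least $k$ units so that the largest within-block distance is minimized. Their main theorem gives a 4-approximation built from a nearest neighbor graph. For fixed $k$ and low-dimensional covariates, it runs in $O(n\log n)$ time and $O(n)$ space. They also prove that every factor below two is NP-hard to achieve when $k\geq3$.

In the literature on anonymity, the problem is called $r$-gather. Aggarwal et al. [2] gave a 2-approximation for the version that measures blocks by their radius, and their argument also gives the factor two for the present objective. It selects well-separated centers and fills their blocks with a maximum flow. The flow network may have quadratically many edges. Even when it is sparse, almost-linear flow algorithms [3] give a bound of $n^{1+o(1)}$ rather than $O(n\log n)$.

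Faster methods have had weaker guarantees. Ene, Har-Peled and Raichel [4] and Har-Peled and Raichel [5] come arbitrarily close to the factor four for the radius version in fixed dimension, in linearithmic and expected linear time respectively. Zeng et al. [6] give a distributed 4-approximation, and Epasto et al. [7] give parallel and dynamic constant-factor algorithms. In recent work on connected blocks, van Dijk et al. [8] obtain the factor three for the present problem without flows, but in $n^{O(k)}$ time.

In this paper, we show that the optimal factor and linearithmic time can be had together. For every fixed $k$ and every metric, our algorithm takes a constant number of nearest neighbors per unit and returns a 2-approximation after $O(n\log n)$ further operations, in $O(n)$ space. To our knowledge, no factor below four was previously known at this cost. The result is asymptotic: its constants are far larger than those in [1].

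## 2. Blocking at a fixed distance

Following the usual approach to bottleneck problems [9], we guess a distance $\tau$ and study the graph of pairs that are at most $\tau$ apart. If the guess is large enough, optimal blocks are cliques in this graph. The algorithm may use any set of diameter at most $2\tau$ as a block.

### 2.1. The bottleneck threshold blocking problem

Let $V$ be a set of $n\ge k\ge2$ vertices with symmetric nonnegative costs $c_{uv}$ that satisfy $c_{vv}=0$ and the triangle inequality. A cost can be evaluated in constant time. The *diameter* of a set is the largest cost between two of its members.

**Definition 1** *A threshold blocking is a partition of $V$ into blocks of at least $k$ vertices. Its cost is the largest diameter of a block. The smallest possible cost is denoted by $\lambda$.*

Let $q$ be the smallest power of two with $q\ge16k$. We use the following parameters, all of which are powers of two:

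$$
\gamma=q^{-1},\quad \theta=q^{-4},\quad \rho=q^{-6},\quad \sigma=q^{-14},\quad \delta=q^{-15},\quad K=q^{17},
$$

$$
T=q^{2k+2},\qquad \eta=q^{-16}/T,\qquad \varepsilon=q^{-7}\eta,\qquad M=qK/\varepsilon=q^{41}T. \tag{1}
$$

The *list* $L(v)$ consists of $v$ and its $K-1$ nearest neighbors, with ties broken arbitrarily. If $n<K$, we let $L(v)=V$.

For $\tau\ge0$, two vertices are *adjacent* if their cost is at most $\tau$. Cliques and independent sets refer to this graph. Write $N[v]=\{u:c_{uv}\le\tau\}$. A vertex is *light* if $|N[v]|<K$, in which case $N[v]\subseteq L(v)$. Otherwise it is *heavy*, and $L(v)\subseteq N[v]$.

**Definition 2** *The distance $\tau$ is admissible if some family of disjoint cliques, each with at least $k$ vertices, covers all light vertices.*

### 2.2. Fractional blockings

A *cluster* $C$ consists of a *region*, which is a set of diameter at most $2\tau$, and weights $x(v,C)\ge0$ that vanish outside the region. The cluster *holds* $v$ if $x(v,C)>0$. A set in either argument of $x$ denotes summation. The *load* of $C$ is $\ell(C)=x(V,C)$, and we write

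$$
r(C)=\ell(C)-k+\varepsilon. \tag{2}
$$

**Definition 3** *A fractional blocking is a family of clusters whose regions cover $V$, in which every load is at least $k$ and the total weight on every vertex is at most one.*

## 3. A blocking algorithm with the optimal factor

### 3.1. The algorithm

For a given $\tau$, the following *test* either fails or returns a blocking. Its subroutines are specified in the appendices.

1. Call each set $N[v]$ of size exactly $k$ a *forced block*. Fail unless the distinct forced blocks are disjoint cliques. Let $V'$ be the set of vertices outside them, and choose a maximal independent set $S$ among the light vertices of $V'$. Each *seed* $s\in S$ starts a cluster, also denoted by $s$, with region $B_s=N[s]\cap V'$. Put $W=\bigcup_sB_s$ and $U=V'\setminus W$. By maximality, all vertices of $U$ are heavy.

2. Search for weights that sum to one on each vertex of $W$ and satisfy
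$$
x(V\setminus N[u],s)\le(k-1)\bigl(1-x(u,s)\bigr)+k\,r(s)\qquad(s\in S,\ u\in B_s). \tag{3}
$$
Fail if the search exceeds its allotted number of operations (Appendix A).

3. Merge clusters that share a vertex, using two local rules, until neither applies (Appendix B).

4. Move small amounts of weight between clusters that share a vertex (Appendix C).

5. Cover $U$, and repair the clusters whose loads are still below $k$ (Appendix D).

6. Round the weights to integers (Appendix E).

The *candidates* are the costs $c_{uw}$, including zero, for which $u$ and $w$ lie in a common list. The algorithm sorts them. By bisection, it finds a candidate at which the test succeeds and which either is the smallest or has a predecessor at which the test fails. It returns the blocking found there.

Informally, inequality (3) says that a cluster without surplus must resemble a clique: if it holds all of $u$, it holds almost nothing outside $N[u]$. The tolerance $\varepsilon$ lets us find such weights in linear time, but it may leave loads slightly below $k$. Steps 3–5 remove this error. Where clusters share vertices substantially, either they have surplus already or merging creates it. The remaining clusters are almost disjoint cliques, and dissolving some of them into their neighbors creates surplus for the others.

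Several ingredients are borrowed. Separated seeds come from [2, 9], and the use of nearest neighbors from [1]. Step 2 is a form of the relaxation method for linear inequalities [10, 11], with a decrement rule like that of Misra and Gries [12]. The treatment of heavy vertices is related to the existence of large-star factors in graphs of high minimum degree [13]. Step 6 is the known bit-by-bit rounding of flows [14, 15]. The new part is the system (3) and the conversion of its approximate solutions into exact fractional blockings.

### 3.2. Validity and complexity

Four lemmas describe what the steps achieve. Each subroutine takes $M^{O(1)}n$ time and $k^{O(1)}n$ space.

**Lemma 1** *If $\tau$ is admissible, Steps 1 and 2 do not fail. Whenever they do not fail, the weights are multiples of $1/M$, sum to one on each vertex of $W$, and satisfy (3).*

*Proof.* See Appendix A. □

**Lemma 2** *From such weights, Steps 3 and 4 produce a family of clusters, each labeled ample or tight. The total weight is at most one on every vertex and zero on $U$. Moreover:*

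1. *Every ample cluster has load at least $k$.*
2. *Every tight cluster $C$ has a core $A_C$, a clique of exactly $k$ vertices on each of which $C$ has weight at least $1-\gamma$.*
3. *If a tight cluster $C$ has load below $k$, then $x(A_C,C)\ge k-\eta$, and each vertex of $A_C$ has a neighbor outside $A_C$.*
4. *Every vertex outside the tight cores has total weight at most $1-\delta$, and it lies in $U$ or in the region of an ample cluster.*

*Proof.* See Appendices B and C. □

**Lemma 3** *Step 5 turns the family of Lemma 2 into a fractional blocking. Its regions have total size $O(Kn)$, and its weights are multiples of $\sigma/M$.*

*Proof.* See Appendix D. □

**Lemma 4** *Step 6 turns this fractional blocking into a threshold blocking in which every block is contained in a region.*

*Proof.* See Appendix E. □

**Theorem 1 (Validity)** *The test either fails or returns a threshold blocking of cost at most $2\tau$. It does not fail when $\tau$ is admissible.*

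*Proof.* Only Steps 1 and 2 can fail, and Lemma 1 excludes this for admissible $\tau$. If they succeed, Lemmas 2–4 give a threshold blocking whose blocks lie in sets of diameter at most $2\tau$. □

**Theorem 2 (Complexity)** *Given the lists, the algorithm runs deterministically in $k^{O(k)}n\log n$ time and $k^{O(1)}n$ space.*

*Proof.* There are at most $K^2n$ candidates, so bisection runs $O(\log(Kn))$ tests. Step 1 needs only the neighborhoods of light vertices, which can be read from the lists. Each test thus takes $M^{O(1)}n=k^{O(k)}n$ time. It stores $k^{O(1)}n$ numbers, each of which is a cost or has $O(k\log k+\log n)$ bits. Sorting the candidates is within the same bounds. □

**Remark 1** *In $\mathbb R^d$ with fixed $d$ and an $\ell_p$ metric, the lists can be built in $O(Kn\log n)$ time [16]. For fixed $k$, the complete algorithm then takes $O(n\log n)$ time and $O(n)$ space, as in [1]. In an arbitrary metric, linear-time selection builds the lists in $O(n^2)$ time, so the total for fixed $k$ is $O(n^2)$ time and $O(n)$ space.*

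### 3.3. Approximate optimality

The optimum $\lambda$ need not be a candidate. The next lemma shows that this causes no loss. Let $\tau^*$ be the largest candidate that is at most $\lambda$.

**Lemma 5** *Every $\tau\ge\tau^*$ is admissible.*

*Proof.* Let $Q$ be a block of an optimal blocking, and suppose it contains a light vertex $v$. We claim that $Q\subseteq L(v)$. This is clear if $n<K$. Otherwise, the farthest member of $L(v)$ is at a distance greater than $\tau\ge\tau^*$ from $v$. That distance is a candidate, so it exceeds $\lambda$. Hence $L(v)$ contains every vertex within $\lambda$ of $v$, which proves the claim.

All costs within $Q$ are therefore candidates. They are at most $\lambda$, and hence at most $\tau^*$. The optimal blocks that contain light vertices thus form the family required by Definition 2. □

**Theorem 3 (Approximate optimality)** *In every metric space, the algorithm returns a threshold blocking of cost at most $2\lambda$.*

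*Proof.* By Lemma 5 and Theorem 1, the test succeeds at every candidate that is at least $\tau^*$, including the largest. Bisection can therefore maintain a successful upper endpoint and a lower endpoint that either failed or precedes all candidates. This does not require success to be monotone in $\tau$.

The lower endpoint always lies below $\tau^*$. When the endpoints become consecutive, the upper one is some $\tau\le\tau^*$. The returned blocking has cost at most $2\tau\le2\lambda$. □

**Remark 2** *For $k\ge3$, no polynomial-time algorithm achieves a constant factor below two in general metrics unless $\mathbf P=\mathbf{NP}$ [1, Theorem 5]. In this sense, the factor in Theorem 3 is optimal.*

### 3.4. Faster variants

The exponential dependence on $k$ enters only through $T$, which deals with vertices adjacent to very many clusters. Such vertices do not exist in low dimension. A metric has *doubling dimension* at most $d$ if every ball can be covered by $2^d$ balls of half the radius.

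**Theorem 4 (Bounded dimension)** *Given the lists and an integer bound $d$ on the doubling dimension, a threshold blocking of cost at most $2\lambda$ can be found deterministically in $k^{O(1)}2^{O(d)}n\log n$ time.*

*Proof.* See Appendix F. □

**Remark 3** *An arbitrarily small loss removes the factor $\log n$. Let $c_+$ be the largest distance from a vertex to its $(k-1)$th nearest neighbor. Lemma 2 and the proof of Theorem 3 in [1] show that $c_+\le\lambda\le4c_+$. For $0<\xi\le1/2$, bisect a grid of mesh at most $\xi c_+/2$ on this interval. This gives a $(2+\xi)$-approximation with $O(\log(1/\xi))$ tests. For fixed $k$ and $\xi$, the time after construction of the lists is $O(n)$ in every metric.*

## 4. Discussion

For a fixed block size, the best polynomial-time guarantee for threshold blocking is available in linearithmic time from nearest neighbor lists. An exact flow computation can be avoided because the factor two leaves room to combine blocks, and the surplus so created corrects an approximate solution locally.

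We have not optimized the constants or run simulations, and we do not claim that the algorithm is practical as stated. It uses longer neighbor lists than the algorithm of [1]. We also do not prove an analogue of the guarantee for subsamples in [1, Theorem 4]. It remains open whether that guarantee can be combined with ours, and whether the dependence on $k$ can be made polynomial in every metric.

# Appendices

## A. Proof of Lemma 1

For $s\in S$ and $u\in B_s$, define a vector $a=a^{s,u}$, indexed by $w\in B_s$, by

$$
a_w=\begin{cases}1,&w=u,\\ k,&w\in N[u]\setminus\{u\},\\ k-1,&w\notin N[u].\end{cases}
$$

Then $a\cdot x(\cdot,s)=k\ell(s)-x(V\setminus N[u],s)-(k-1)x(u,s)$. With $g=k^2-k+1$, inequality (3) is equivalent to

$$
a^{s,u}\cdot x(\cdot,s)\ge g-k\varepsilon. \tag{4}
$$

In particular, adding weight to a cluster preserves (3).

**Feasibility.** Suppose that $\tau$ is admissible, and fix a family of cliques as in Definition 2. If $|N[v]|=k$, then $v$ is light and its clique must be $N[v]$. The forced blocks are thus members of the family, and Step 1 does not fail.

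Each seed $s$ lies in a member $Q_s\subseteq B_s$ of the family. These members are distinct because the seeds are independent. Assign $Q_s$ to $s$, and assign every other vertex of $W$ to any seed whose region contains it. Let $x^*$ be the resulting zero-one weights. We claim that $a^{s,u}\cdot x^*(\cdot,s)\ge g$. There are three cases.

- If $s$ receives at least $k+1$ vertices, the sum is at least $1+k(k-1)=g$.
- If $s$ receives exactly $k$ vertices and $u$ is among them, they form the clique $Q_s$. The sum is $1+(k-1)k=g$.
- If $s$ receives exactly $k$ vertices and $u$ is not among them, the vertex $s$ has coefficient $k$. The sum is at least $k+(k-1)^2=g$.

**The search.** Keep an integer counter $Z(w,s)$, initially zero, for each $s\in S$ and $w\in B_s$. Apply the following moves as long as either is available.

1. If $a^{s,u}\cdot Z(\cdot,s)<Mg-k^2K$ for some $s$ and $u$, add $a^{s,u}$ to $Z(\cdot,s)$.
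2. If $\sum_s\max\{Z(w,s)-1,0\}>M$ for some $w$, subtract one from each positive counter of $w$.

Fail if individual counters have been changed more than $M^2n$ times in total.

For admissible $\tau$, consider $\Phi=\|Z-Mx^*\|_2^2$, which starts at $M^2|W|\le M^2n$. The first move changes at most $K$ counters, and it changes $\Phi$ by

$$
2a\cdot\bigl(Z(\cdot,s)-Mx^*(\cdot,s)\bigr)+\|a\|_2^2<-2k^2K+k^2K\le-K.
$$

If the second move changes $m$ counters, their sum exceeds $M+m$. The corresponding entries of $Mx^*$ sum to at most $M$, so the change in $\Phi$ is less than $-2m+m=-m$. Thus $\Phi$ falls by at least one per changed counter, and the search does not fail.

Whenever the search ends without failure, set $x(w,s)=\max\{Z(w,s)-1,0\}/M$. Each vertex has total weight at most one, and

$$
a^{s,u}\cdot x(\cdot,s)\ge g-\frac{k^2K+kK}{M}\ge g-k\varepsilon.
$$

Give the missing weight of each $w\in W$ to any seed whose region contains it. This preserves (4).

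To implement the search, keep a queue of available moves. For each vertex, keep its positive counters and the sum used in the second move. A changed counter affects only that sum and the at most $K$ inequalities of one seed. The time is $O(K^2M^2n)$. □

## B. Subroutine for the third step of the algorithm

Clusters in this step are either *seeded*, as in Step 1, or *merged*. We maintain three invariants:

- Weights are multiples of $1/M$ and sum to one on each vertex of $W$.
- Each seeded cluster $s$ satisfies (3) and $x(s,s)=1$.
- Each merged cluster has load at least $k+1/2$.

Initially $x(s,s)=1$ because no other region contains $s$. Taking $u=s$ in (3) shows that $r(s)\ge0$.

Call a cluster $C$ *poor* if $r(C)\le\theta$. Poor clusters are seeded. The *core* of a poor cluster is $A_C=\{w:x(w,C)\ge1-\gamma\}$, and other clusters have empty cores. Cores are disjoint. They have at most $k$ vertices because $(k+1)(1-\gamma)>k+\theta$. They are cliques, since for two nonadjacent members (3) would give $1-\gamma\le(k-1)\gamma+k\theta$, which is false.

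**Lemma 6** *Let $J$ be a set of at least two poor clusters that all hold $u$, with $x(u,J)\ge1-\gamma$. Suppose that every vertex of $W$ held only by members of $J$ either lies in $N[u]$ or is held by all members of $J$. Then $J$ can be replaced by one merged cluster while preserving the invariants.*

*Proof.* Among the vertices held by members of $J$, let the new region contain those in $N[u]$ and those held by all of $J$. Two vertices of the first kind are within $2\tau$ through $u$. Any other pair has a common holder in $J$, and is within $2\tau$ through its seed.

The new cluster takes all the weight of $J$ on this region. Every other vertex held by $J$ has a holder outside $J$, which receives the weight that $J$ had on it. This preserves (3).

For each $s\in J$, inequality (3) gives

$$
x(N[u],s)\ge1+(k-1)x(u,s)-(k-1)r(s)-\varepsilon\ge1-k\theta+(k-1)x(u,s).
$$

The new load is therefore at least $2(1-k\theta)+(k-1)(1-\gamma)\ge k+1/2$. □

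**First rule.** Suppose that $u\in A_t$ is held by a poor cluster $s\ne t$, and that $N[u]$ contains every vertex held only by $s$. Merge $J=\{s,t\}$.

Lemma 6 applies because the vertices held only by $t$ lie in the clique $A_t$.

The second rule treats vertices of $W$ that lie in no core, which we call *floating*. Define

$$
\beta(C)=r(C)+\sum_{w\in A_C}\bigl(1-x(w,C)\bigr).
$$

A holder $C$ of $w$ holds it *firmly* if $\beta(C)\le\theta$ and $A_C\subseteq N[w]$. Otherwise it holds $w$ *loosely*. Let $J(w)$ be the set of firm holders of $w$, all of which are poor. Summing (3) over the vertices of the core gives

$$
x(\{w:C\text{ holds }w\text{ loosely}\},C)\le k^2\beta(C)\qquad\text{if }\beta(C)\le\theta. \tag{5}
$$

Call a floating vertex $w$ *solid* if $x(w,J(w))\ge1-\gamma/2$.

**Second rule.** Suppose that $u$ is solid and that no solid $w$ has $J(w)\subsetneq J(u)$. Let $D$ be the set of floating vertices that are not solid and are held only by members of $J(u)$. For each $w\in D$, choose a loose holder $s_w$ of $w$ that minimizes $x(u,s_w)$. Merge

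$$
J=J(u)\setminus\{s_w:w\in D\}.
$$

We check that Lemma 6 applies. Each $w\in D$ has loosely held weight greater than $\gamma/2$. By the choice of $s_w$ and (5),

$$
\frac\gamma2\sum_{w\in D}x(u,s_w)\le\sum_{s\in J(u)}x(u,s)\sum_{w:\ s\text{ holds }w\text{ loosely}}x(w,s)\le k^2\theta\le\frac{\gamma^2}{4}.
$$

Hence $x(u,J)\ge1-\gamma$. Since $u$ lies in no core, $|J|\ge2$.

Now let $w$ be held only by members of $J$. If $w$ lies in a core, it is the core of a firm holder of $u$, so $w\in N[u]$. Otherwise $w$ is floating. It is not in $D$, since $s_w\notin J$ would then hold it, so it is solid. We have $J(w)\subseteq J\subseteq J(u)$, and minimality forces equality. Thus all members of $J$ hold $w$, as required.

**Lemma 7** *When neither rule applies:*

1. *The weight of a cluster $C$ on the cores of other clusters is at most $q^5r(C)$. If $C$ is poor, it is at most $k^2r(C)$.*
2. *The weight that $C$ holds loosely is at most $q^5\beta(C)$.*
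3. *Every floating vertex has loosely held weight greater than $\gamma/2$.*

*Proof.* Let $C$ be poor. Since the first rule does not apply, every vertex that $C$ holds in another core lies outside $N[p]$ for some $p$ with $x(p,C)=1$. There are at most $k$ such $p$, and (3) gives $x(V\setminus N[p],C)\le kr(C)$ for each. If $C$ is not poor, then $\ell(C)\le k+r(C)\le(k/\theta+1)r(C)\le q^5r(C)$. This proves the first claim.

The second claim follows from (5) if $\beta(C)\le\theta$, and from $\ell(C)\le k+\beta(C)\le q^5\beta(C)$ otherwise.

If the third claim failed, there would be a solid vertex. The second rule would apply to one with $J(u)$ minimal under inclusion. □

It remains to bound the time. A vertex has at most $M$ holders. A seeded cluster holds at most $K$ vertices, and a merged cluster holds at most $MK$. The bipartite graph that joins clusters to the vertices they hold thus has maximum degree at most $MK$, and its number of edges never increases.

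Whether a rule applies at $u$ depends only on a ball of constant radius around $u$ in this graph. This includes the minimality condition, because a solid $w$ with $J(w)\subseteq J(u)$ shares a holder with $u$. Keep a queue of vertices to examine, and after each merge return the vertices within a constant radius of the change to it. Each merge costs $M^{O(1)}$ time and reduces the number of seeded clusters. The total is $M^{O(1)}n$.

## C. Proof of Lemma 2

Throughout this appendix, $x$, $r$, $\beta$ and the terms of Appendix B refer to the state at the end of Step 3. Step 4 makes two transfers, which act on disjoint sets of vertices.

**At core vertices.** For $w\in A_t$, every holder $C\ne t$ passes $\rho x(w,C)$ to $t$.

By Lemma 7, a cluster $C$ loses at most $\rho q^5r(C)\le r(C)/2$. It gains $\rho(\beta(C)-r(C))$. The quantity (2) is therefore at least $\rho\beta(C)$ after this transfer.

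**At floating vertices.** Every loose holder $C$ of a floating vertex $w$ releases $\rho^2x(w,C)$. Then every holder $C$ of $w$ receives $2\sigma x(w,C)$, and one arbitrarily chosen holder receives a further $\sigma$.

By Lemma 7, a cluster releases at most $\rho^2q^5\beta(C)\le\rho\beta(C)/2$. The weight released at $w$ exceeds $\rho^2\gamma/2\ge4\sigma$, and only $3\sigma$ is handed out. The total weight on $w$ is thus at most $1-\sigma\le1-\delta$.

Let $r'(C)$ be the quantity (2) after both transfers, and let $f(C)$ be the weight of $C$ on floating vertices before them. We have shown that

$$
r'(C)\ge\rho\beta(C)/2+2\sigma f(C). \tag{6}
$$

For a chosen holder, $\sigma$ can be added to the right side.

Label $C$ *ample* if $r'(C)\ge\sigma$, and *tight* otherwise. Every floating vertex is then held by an ample cluster. Each ample cluster now releases $\delta$ on each vertex of its core. Its load remains at least $k-\varepsilon+\sigma-k\delta\ge k$. Finally, add each forced block as a tight cluster with unit weights, with the block as its core. These clusters have load $k$. Claims 1 and 4 of Lemma 2 follow.

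Let $C$ be any other tight cluster. By (6), $\beta(C)<2\sigma/\rho\le\theta$ and $f(C)<1/2$. In particular, $C$ is poor. Since $\ell(C)\ge k-\varepsilon$, Lemma 7 gives

$$
x(A_C,C)\ge k-\varepsilon-k^2\theta-1/2>k-1.
$$

Hence $|A_C|=k$. The transfers do not decrease the weights of $C$ on its core, which proves claim 2.

If the final load of $C$ is below $k$, then $r'(C)<\varepsilon$. By (6), $\beta(C)<2\varepsilon/\rho\le\eta$, so $x(A_C,C)\ge k-\eta$. Each $p\in A_C$ belongs to $V'$, so $|N[p]|\ne k$. As $A_C\subseteq N[p]$, the vertex $p$ has a neighbor outside $A_C$. This proves claim 3.

The step takes a constant number of passes over the weights. □

## D. Proof of Lemma 3

Call a vertex *open* if it is not in the core of a currently tight cluster. Open vertices will stay open, and ample clusters will never be changed.

Some weights placed on open vertices are designated as *loans*. We maintain that each open vertex carries at most $1-\delta$ apart from loans, and we show that its loans total at most $\delta$. No weight is added to a vertex while it remains in a tight core, so the other clusters always have total weight at most $\gamma$ on such a vertex.

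A tight cluster $C$ can *host* a nonempty clique $\Gamma$, disjoint from $A_C$, if each vertex of $\Gamma$ has a neighbor in $A_C$. Hosting replaces $C$ by an ample cluster with region $A_C\cup\Gamma$ and weight $1-2\gamma$ on each of its vertices. The region has diameter at most $2\tau$, and the load is at least

$$
(k+1)(1-2\gamma)\ge k. \tag{7}
$$

We host only vertices on which the other clusters have weight at most $\gamma$ apart from loans. Every vertex of the new region then carries at most $1-\gamma\le1-\delta$ apart from loans.

### D.1. Covering the heavy vertices

Start with $U'=U$, and scan the vertices $w\in V$ once. If $w$ lies in the lists of at least $2k$ members of $U'$, remove all those members from $U'$ and form an ample cluster with weight $1/2$ on each. They are heavy, so they all lie within $\tau$ of $w$. After the scan, each vertex lies in the lists of fewer than $2k$ members of $U'$.

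Next, process each $v\in U'$. If $L(v)$ meets the core of a tight cluster, that cluster hosts $\{v\}$. Otherwise all $K$ vertices of $L(v)$ are open. Form an ample cluster with region $L(v)$ and a loan of $k/K$ on each of them. These loans total at most $2k^2/K\le\delta/2$ on any vertex.

Every open vertex now lies in the region of an ample cluster, and this will remain true. Using reverse lists, the work takes $k^{O(1)}n$ time.

### D.2. Repairing the remaining clusters

Let $R$ be the set of tight clusters with load below $k$. Each vertex in the core of such a cluster chooses a neighbor outside that core, called its *target*. One exists by Lemma 2 and can be found in the vertex's list. A cluster *targets* the targets of its core vertices. We alternate two phases until $R$ is empty.

**Borrowing.** While some open vertex $w$ is targeted by at least one and at most $T$ clusters of $R$, treat each of these clusters $C$ as follows. Keep its weights on $A_C$, discard its other weights, and give it a loan of $\eta$ on $w$. Its region becomes $A_C\cup\{w\}$, which has diameter at most $2\tau$. Its load is now at least $k$, so it leaves $R$. It remains tight.

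No cluster of $R$ targets $w$ afterwards, and $R$ only shrinks. Over all phases, these loans therefore total at most $T\eta\le\delta/2$ on any vertex.

**Dissolving.** Consider a set $X\subseteq R$ in which each $C\in X$ is assigned a set $H(C)$ of other tight clusters, such that the sets $\{C\}\cup H(C)$ are pairwise disjoint. Call $p\in A_C$ *placed* if its target lies in the core of a member of $H(C)$. We say that $X$ is a *batch* if the target of every unplaced vertex is shared by at least $k+1$ unplaced vertices from the cores of $X$.

To dissolve a batch, delete its clusters. Each member of $H(C)$ hosts the vertices of $A_C$ whose targets lie in its core, if there are any. Group the unplaced vertices by target, and make each group an ample cluster with weights $1-2\gamma$. Such a group has diameter at most $2\tau$ and, by (7), load at least $k$. Its vertices carry total weight at most $1-\gamma$. Deleted clusters and hosts leave $R$. All invariants are preserved.

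**Lemma 8** *If $R$ is nonempty after a borrowing phase, a batch of at least $q^{-2k}|R|/2$ clusters can be found in $k^{O(1)}|R|$ time.*

*Proof.* We construct sets $X_j\subseteq R$ with assignments $H$ such that:

- the sets $\{C\}\cup H(C)$ for $C\in X_j$ are pairwise disjoint;
- each $C\in X_j$ has at least $j$ placed vertices;
- $|X_j|\ge q^{-2j}|R|$.

Begin with $X_0=R$ and all $H(C)$ empty.

Given $X_j$, peel a copy of it as follows. While some vertex $w$ is the target of at least one and at most $k$ unplaced vertices of the remaining clusters, remove the clusters containing those vertices and *mark* them with $w$. Each vertex marks at most $k$ clusters. The clusters that survive form a batch. If they make up at least half of $X_j$, we are done. This happens at the latest when $j=k$, since no unplaced vertices are then left.

Otherwise, more than $|X_j|/2$ clusters are marked. Because borrowing has ended, every open target is targeted by more than $T$ clusters of $R$. There are thus at most $k|R|/T$ open targets. The number of clusters they mark is at most

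$$
k^2|R|/T\le|X_j|/4.
$$

Let $Y$ be the set of the other marked clusters, so that $|Y|\ge|X_j|/4$.

The mark of each $C\in Y$ lies in the core of a tight cluster $t(C)\notin\{C\}\cup H(C)$. Add $t(C)$ to $H(C)$, which places another vertex of $A_C$. Say that two members of $Y$ *conflict* if their enlarged sets $\{C\}\cup H(C)$ intersect.

The old sets were disjoint, so in every conflict the new element of one set belongs to the other. A given $t(C)$ belongs to at most one old set. It is the new element of at most $k^2$ sets, including that of $C$, because each of its $k$ core vertices marks at most $k$ clusters. There are therefore at most $k^2|Y|$ conflicting pairs.

At least half the members of $Y$ have at most $4k^2$ conflicts. Choosing greedily among them gives a conflict-free set $X_{j+1}$ with

$$
|X_{j+1}|\ge\frac{|Y|}{2(4k^2+1)}\ge\frac{|X_j|}{40k^2}\ge q^{-2}|X_j|.
$$

There are at most $k+1$ stages. With counters and reverse lists for the targets, each takes $k^{O(1)}|R|$ time. □

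A borrowing phase can likewise be run in $k^{O(1)}$ time per cluster that is in $R$ at its start. By Lemma 8, the sizes of $R$ at the starts of the rounds sum to at most $2q^{2k}n$. The total time is $M^{O(1)}n$.

When $R$ is empty, every load is at least $k$, every vertex has total weight at most one, and the regions cover $V$. Their total size is $O(Kn)$, because Steps 3 and 4 do not increase it apart from the forced blocks, Section D.1 adds $O(Kn)$, and Section D.2 adds $O(n)$. By (1), all weights introduced in Steps 4 and 5 are multiples of $\sigma/M$. □

## E. Proof of Lemma 4

Give the missing weight of each vertex to any cluster whose region contains it. Every vertex now has total weight one, and all weights are multiples of $2^{-h}$, where $2^h=M/\sigma$.

Suppose that all weights are multiples of $2^{-i}$ for some $i\ge1$. Form the bipartite graph of pairs $(v,C)$ whose weights are odd multiples of $2^{-i}$. Every $v\in V$ has even degree in this graph. Decompose the edges into closed trails and open trails, so that each node of odd degree ends exactly one open trail and no other node ends any. Along each trail, alternately add and subtract $2^{-i}$.

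Closed trails have even length, so the total at every node of even degree is unchanged. A cluster of odd degree loses at most $2^{-i}$. Its load was an odd multiple of $2^{-i}$ and at least the integer $k$, so it remains at least $k$. All weights are now nonnegative multiples of $2^{-(i-1)}$.

After $h=O(\log M)$ passes, each taking $O(Kn)$ time, the weights are integers. They assign every vertex to exactly one cluster whose region contains it, and every cluster receives at least $k$ vertices. □

## F. Proof of Theorem 4

Set $T=4^d$ in (1), and define $\eta$, $\varepsilon$ and $M$ from it as before. The original value of $T$ was needed only for Lemma 8 and the resulting time bound, which we now replace.

The seeds of the clusters in $R$ that target a vertex $w$ lie within $2\tau$ of $w$. The ball of that radius is covered by $4^d$ balls of radius $\tau/2$, and each of these contains at most one seed. Every vertex is thus targeted by at most $T$ clusters of $R$. After a borrowing phase, no cluster of $R$ has an open target.

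For $C\in R$, let $H(C)$ consist of the tight clusters whose cores contain its targets. All vertices of $A_C$ are then placed. Each set $\{C\}\cup H(C)$ has at most $k+1$ members, and each tight cluster belongs to at most $kT+1$ of these sets. A greedy choice of disjoint sets gives a batch of size at least

$$
\frac{|R|}{(k+1)(kT+1)}.
$$

Step 5 therefore still takes $M^{O(1)}n$ time, where now $M=q^{41}4^d$. The proofs of Theorems 1–3 give a blocking of cost at most $2\lambda$ in $k^{O(1)}2^{O(d)}n\log n$ time. □
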